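\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*),noitemsep}
\usepackage[ruled,noend]{algorithm2e}
\DontPrintSemicolon
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\bar m}
\newcommand{\oracle}{\mathsf{ORC}_\beta}
\DeclareMathOperator{\vol}{vol}
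\DeclareMathOperator{\rk}{rk}

\begin{document}

\begin{frontmatter}
\title{Tight Bounds for the Approximation of Parametric Matroid Interdiction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the multi-parametric matroid $\ell$-interdiction problem, the weights of $m$ elements depend linearly on a fixed number $p$ of parameters.
For each parameter vector, one seeks $\ell$ elements whose deletion makes a minimum weight basis as heavy as possible.
Hausbrandt, Nemesch and Ruzika lifted any $\beta$-approximation oracle for fixed weights to a $(1-\eps)\beta$-approximation with $\Oh((m^2+q)^p(\rho/\eps)^{p+1})$ interdiction strategies, where $q$ counts the facets of the parameter polytope and $\rho$ is an encoding length.
We reduce the number of strategies and the expected number of oracle calls to
\[
 \Ot\Bigl((m/\sqrt{\eps})^{p}\cdot\min\{m,1/\eps\}^{\max\{0,\,p/2-1\}}\Bigr),
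\]
independently of the encoding length.
For every $p$, this bound is optimal up to polylogarithmic factors, already for $\beta=1$.
Our construction also shows that an exact solution can require $2^{\Omega(m)}$ strategies for a single parameter, which answers the open question of whether the problem is intractable.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This article is concerned with the size of approximate solutions to parametric interdiction problems on matroids.
In the matroid $\ell$-interdiction problem, an interdictor deletes $\ell$ of the $m$ elements of a weighted matroid.
A follower then chooses a minimum weight basis among the remaining elements, and the interdictor wants this basis to be heavy.

When $\ell$ belongs to the input, the problem is $\mathsf{NP}$-hard for graphic matroids, cf.\ \citet{FS99}.
For these matroids, \citet{LS17} gave a $1/4$-approximation, and \citet{LWWY26} recently reached every fixed ratio below $1/2$.
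Partition matroids admit an exact polynomial time algorithm, see \citet{WF24}.

In the multi-parametric variant, the weights are affine functions of a vector $\lambda$ from a polytope $\Lambda\subseteq\R^p$ with $q$ facets.
A solution is a set of interdiction strategies that contains a good strategy for every $\lambda\in\Lambda$.
Exact algorithms for constant $\ell$ are due to \citet{HBRS24} and \citet{HR24,HR25}.
For parametric problems without interdiction, general approximation methods were developed by \citet{BHRTV22}, \citet{HHRT22} and \citet{NRTW26}.
They assume that the value of each feasible solution is affine in $\lambda$.
The value of an interdiction strategy is only concave, so that the optimal value need not be convex or concave.

The work closest to ours is that of \citet{HNR25}.
They cut $\Lambda$ into $\Oh((m^2+q)^p)$ cells on which all strategies have affine values, and run a Benson type algorithm on each cell.
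Given a $\beta$-approximation oracle for fixed weights, this yields a $(1-\eps)\beta$-approximation with
\begin{equation}\label{eq:old}
 \Oh\bigl((m^2+q)^p\,(\rho/\eps)^{p+1}\bigr)
\end{equation}
strategies, where $\rho$ bounds the encoding length of the coefficients of a basis weight.
Their bound on the number of oracle calls is at least as large.
They leave open whether the problem is intractable, that is, whether an exact solution can require super-polynomially many strategies.

\medskip
We determine, up to polylogarithmic factors, the best bound in terms of $m$ and $\eps$ that can replace \eqref{eq:old}.
It is
\[
 \Gamma_p(m,\eps)\coloneqq\Bigl(\frac{m}{\sqrt\eps}\Bigr)^{p}\cdot\min\Bigl\{m,\frac1\eps\Bigr\}^{\max\{0,\,p/2-1\}} .
\]
Thus $\Gamma_1=m/\sqrt\eps$ and $\Gamma_2=m^2/\eps$, compared with $m^2\rho^2/\eps^2$ and $m^4\rho^3/\eps^3$ in \eqref{eq:old}.
From three parameters on, there are two regimes: $\Gamma_p=m^p\eps^{-(p-1)}$ for $\eps\ge1/m$, and $\Gamma_p=m^{3p/2-1}\eps^{-p/2}$ for $\eps\le1/m$.

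More precisely, we give a Las Vegas algorithm that computes a $(1-\eps)\beta$-approximation of cardinality $\Ot(\Gamma_p)$ with $\Ot(\Gamma_p)$ oracle calls in expectation.
A deterministic polynomial time variant attains the same cardinality with more calls.
Conversely, we construct matroids for which every $(1-\eps)$-approximation has cardinality $\Omega(\Gamma_p/\log^p(1/\eps))$.
This holds even for exponentially small $\eps$ and hence proves intractability.

Two difficulties arise in the upper bound.
\begin{enumerate}
 \item The cells cannot be treated one at a time, since their number alone may exceed $\Gamma_p$. An answer of the oracle has to be used across cells, although it is only approximate.
 \item The strategies have to be counted across cells as well. For this, we combine convexity inside a cell with monotonicity between cells.
\end{enumerate}
We draw on several known ideas.
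Geometric grids are standard in this area, cf.\ \citet{PY00} and \citet{HHRT22}.
Our sampling loop and its leave-one-out analysis follow \citet{Cla95} and \citet{KLMZ17}.
The use of the Mahler volume for bounds that scale with the square root of an area is due to \citet{AFM12}.
Adding slopes to points in a packing argument goes back to \citet{Dud74} and \citet{BI75}.

Section~\ref{sec:prelim} fixes the setting.
In Section~\ref{sec:framework}, we present the algorithm and reduce its analysis to the size of so-called separated systems.
This size is bounded in Section~\ref{sec:separated}, which ends with our main result, Theorem~\ref{thm:main}.
Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:appl} treats partition and graphic matroids.

\section{Preliminaries}\label{sec:prelim}

We first collect definitions and assumptions.
Inequalities between vectors are meant componentwise, and $x\circ z$ is the componentwise product.
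We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$.

\textbf{Matroids.}
Our terminology is that of \citet{Oxl11}.
Let $\M$ be a matroid of rank $k$ on a set $E$ of $m$ elements, and let $\M_F$ arise from it by deleting $F\subseteq E$.
By the greedy algorithm, an ordering of $E$ determines one basis that is minimal for all weights that are non-decreasing along this ordering.

\textbf{Multi-parametric matroids.}
At $\lambda\in\Lambda$, the element $e$ has weight $w(e,\lambda)=b_{0,e}+\lambda_1b_{1,e}+\dots+\lambda_pb_{p,e}$ with rational coefficients.
We pass to homogeneous coordinates and put
\[
 w(e,x)\coloneqq\sum_{i=0}^p b_{i,e}x_i\qquad\text{for }x\in\R^{p+1}_{\ge},
\]
so that $\lambda$ corresponds to $x=(1,\lambda)$.
The hyperplanes on which two different weight functions agree cut $\R^{p+1}_\ge$ into closed full-dimensional cones, called \emph{cells}.

\textbf{Interdicting multi-parametric matroids.}
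A \emph{strategy} is a set $F\subseteq E$ with $|F|=\ell$.
Let $y_F(x)$ be the minimum weight of a basis of $\M_F$ at $x$, and let $y(x)\coloneqq\max_Fy_F(x)$.

\begin{problem}\label{prob}
Given $\M$, $w$, $\ell$, $\Lambda$ and $0<\alpha\le1$, find an \emph{$\alpha$-approximation}, that is, a set $S$ of strategies with $\max_{F\in S}y_F(1,\lambda)\ge\alpha\, y(1,\lambda)$ for all $\lambda\in\Lambda$.
\end{problem}

\begin{assumption}\label{ass}
The number $p\ge1$ and the rational number $0<\beta\le1$ are fixed. Moreover:
\begin{enumerate}
 \item Independence can be tested in polynomial time, and $\M_F$ has rank $k$ for every strategy $F$.
 \item All $b_{i,e}$ are non-negative, and $\Lambda\subseteq\R^p_\ge$.
 \item A deterministic oracle $\oracle$ returns, for rational $x\ge0$, a strategy $F_x$ whose value $v(x)\coloneqq y_{F_x}(x)$ is at least $\beta y(x)$.
\end{enumerate}
\end{assumption}

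We approximate $y$ on the whole orthant, so $\Lambda$ plays no role in the algorithm.
Coefficients of arbitrary sign, and oracles that only accept points of $\Lambda$, are covered in Remark~\ref{rem:polytope}.
The functions $y_F$ and $y$ are continuous, non-decreasing and positively homogeneous.

\begin{notation}
For $0<\eps<1$, we set
\begin{gather*}
 \delta\coloneqq\frac1{\lceil4/\eps\rceil},\qquad
 \eta\coloneqq\frac{\beta\delta}{32(p+1)m},\qquad
 C\coloneqq\frac{16}\beta,\\
 L\coloneqq\log_2(m/\delta),\qquad \mm\coloneqq mL .
\end{gather*}
Implicit constants depend only on $p$ and $\beta$, and $\Ot$ hides a factor $L^{\Oh(1)}$.
\end{notation}

\textbf{Polar bodies.}
For a convex body $K\subseteq\R^p$ with the origin in its interior, let $K^\circ\coloneqq\{\sigma\colon\sigma^\top z\le1\text{ for all }z\in K\}$.
Mahler's inequality states that $\vol(K)\vol(K^\circ)$ is at least a positive constant depending only on $p$.
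No symmetry is required, see e.g.\ \citet{Kup08}.

\section{The approximation framework}\label{sec:framework}

The algorithm has two phases.
The first produces a finite set of candidate points whose size is independent of the encoding length.
The second calls the oracle at random candidates and discards each candidate at which the answers obtained so far provably suffice.

\textbf{Scales.}
An element $e$ is \emph{active} in coordinate $i$ at $t\ge0$ if $\eta\le b_{i,e}t\le C$.
The \emph{scales} $0=t_{i,0}<t_{i,1}<\cdots$ of coordinate $i$ are zero and the integer powers of two at which some element is active in this coordinate.
Let $n_{i,j}$ be one plus the number of elements that are active in coordinate $i$ at $t_{i,j}$.
An element is active at $\Oh(L)$ scales, so
\begin{equation}\label{eq:sum}
 \sum\nolimits_j n_{i,j}=\Oh(\mm)\qquad\text{for }i=0,\dots,p.
\end{equation}
An \emph{index} $J=(j_0,\dots,j_p)$ specifies the point $t_J\coloneqq(t_{0,j_0},\dots,t_{p,j_p})$.
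A \emph{line in direction $i$} consists of all indices with prescribed entries outside coordinate $i$.
For $x\ge0$, let $J(x)$ be the largest index with $t_{J(x)}\le x$, and let $\bar x$ be the componentwise minimum of $x$ and $2t_{J(x)}$.

\begin{lemma}\label{lem:round}
For all $x\ge0$, we have $y(\bar x)\ge\min\{y(x),C\}-\delta$.
\end{lemma}
\begin{proof}
Consider a term with $\bar x_i<x_i$ and $b_{i,e}x_i\ge2\eta$.
Write $\bar x_i=2t$, so that $(t,x_i]$ contains no scale.
The largest power of two $t'\le x_i$ lies in this interval and satisfies $b_{i,e}t'>\eta$.
As it is not a scale, $b_{i,e}t'>C$.
The largest power of two $t''$ with $b_{i,e}t''\le C$ is therefore a scale below $x_i$.
Hence $t''\le t$ and $b_{i,e}\bar x_i\ge2b_{i,e}t''>C$.

Now take a minimum weight basis of $\M_F$ at $\bar x$.
If its weight is at most $C$, then it contains no such term.
Its weight at $x$ is then larger by at most $2(p+1)m\eta\le\delta$.
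So $y_F(\bar x)\ge\min\{y_F(x),C\}-\delta$ for every $F$.
\end{proof}

By homogeneity, only indices near one level set of $y$ are needed.

\begin{lemma}\label{lem:indices}
With $\Ot(m^p)$ oracle calls and in polynomial time, one can compute a set $\J$ of indices with the following properties.
\begin{enumerate}
 \item $1<y(t_J)\le3/\beta$ for all $J\in\J$.
 \item Every point at which $y$ is positive has a positive multiple $x$ with $J(x)\in\J$ and $1<y(x)\le3/\beta$.
 \item $\sum_{J\in\J}\bigl(\prod_in_{i,j_i}\bigr)/\max_in_{i,j_i}=\Oh(\mm^p)$. In particular, $|\J|=\Oh(\mm^p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $J$ \emph{low} if $v(t_J)\le1$, and \emph{high} otherwise.
On each of the $\Oh(\mm^p)$ lines in direction $0$, put a low dummy at the beginning and a high dummy at the end.
By binary search, find a low position that is directly followed by a high one.
Let $\D$ consist of all indices that are componentwise at most one of the low indices found, dummies excluded.
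By monotonicity, $y(t_J)\le1/\beta$ for $J\in\D$, and $y(t_J)>1$ for $J\notin\D$.
In particular, $0\in\D$.
Since $\bar x\le2t_{J(x)}$, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:low}
 J(x)\in\D\quad\Longrightarrow\quad y(x)\le3/\beta .
\end{equation}
Let $J^-$ arise from $J$ by decreasing each positive entry by one, and define $\J\coloneqq\{J\notin\D\colon J^-\in\D\}$.

For $\alpha$ slightly below $1$, we have $J(\alpha t_J)=J^-$.
So (a) follows from \eqref{eq:low} and continuity.

For (b), let $y(x)>0$.
The map $\alpha\mapsto J(\alpha x)$ is a non-decreasing, right-continuous step function whose entries jump by at most one at a time.
It starts in $\D$ and leaves $\D$ by \eqref{eq:low}.
At the first $\alpha$ at which it is outside $\D$, its value lies in $\J$.
There, $y(\alpha x)>1$ by monotonicity, and $y(\alpha x)\le3/\beta$ by \eqref{eq:low} and continuity.

For (c), walk from $J^-$ to $J\in\J$ by raising one entry at a time.
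Some step, say from $J'$ in direction $i$, leaves $\D$.
Then $J'$ is the last index of $\D$ on its line in direction $i$.
Thus, once $i$ and $J-J'\in\{0,1\}^{p+1}$ are fixed, $J$ is determined by its entries outside coordinate $i$.
Its summand is at most $\prod_{i'\ne i}n_{i',j_{i'}}$, and \eqref{eq:sum} yields the claim.
\end{proof}

\textbf{Admissible functions.}
For $J\in\J$, we use local coordinates $z$ with $x=t_J\circ z$, and we write $h^J(z)\coloneqq h(t_J\circ z)$ for a function $h$.
The \emph{truncated weight} of $e$ at $J$ is the linear form $\sum_i b_{i,e}t_{i,j_i}z_i$, where $i$ ranges over the coordinates in which $e$ is active at $t_{i,j_i}$.
A \emph{local hyperplane} of $J$ is a set on which two different truncated weights agree.
The local hyperplanes cut the cone generated by $[1/2,2]^{p+1}$ into closed full-dimensional cones, the \emph{local cells} of $J$.
Local cells of different indices are regarded as different.

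\begin{definition}\label{def:adm}
A function $h\colon\R^{p+1}_\ge\to\R$ is \emph{admissible} if
\begin{enumerate}
 \item on each cell, it is linear with non-negative coefficients, and
 \item for each $J\in\J$ and each local cell $c$ of $J$, there is a vector $s\ge0$, called a \emph{slope} of $h$ on $c$, with
 \[
  0\le h^J(z)-s^\top z\le\tfrac{\beta\delta}{32}\|z\|_\infty\qquad\text{for all }z\in c .
 \]
\end{enumerate}
\end{definition}

Admissible functions are non-decreasing and positively homogeneous.
They remain admissible when multiplied by a number in $[0,1]$.

\begin{lemma}\label{lem:adm}
Each function $y_F$ is admissible.
\end{lemma}
\begin{proof}
Property (a) follows from the greedy algorithm.
For (b), it suffices to consider $z\in[1/2,2]^{p+1}$, where $y_F^J(z)\le6/\beta$ by Lemma~\ref{lem:indices}(a).
Call $e$ \emph{heavy} if $b_{i,e}t_{i,j_i}>C$ for some $i$.
A heavy element weighs more than $8/\beta$ at $t_J\circ z$ and thus lies in no minimum weight basis of $\M_F$.
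Truncation lowers the weight of any other element by at most $(p+1)\eta\|z\|_\infty$.
Consider the minimum truncated weight of a basis that avoids $F$ and all heavy elements.
It lies below $y^J_F(z)$ by at most $(p+1)m\eta\|z\|_\infty=\frac{\beta\delta}{32}\|z\|_\infty$.
By the greedy algorithm, it is linear with non-negative coefficients on each local cell.
\end{proof}

\textbf{Candidates.}
The set of \emph{candidates} is
\[
 X\coloneqq\bigl\{t_J\circ z\colon J\in\J,\ z\in\{1,1+\delta,\dots,2\}^{p+1}\bigr\},
\]
and we fix one representation $(J,z)$ for each of them.
We have $|X|=\Oh(\mm^p\delta^{-p-1})$ and $\beta\le v(x)\le6/\beta$ for $x\in X$.
For $W\subseteq X$, let $y_W$ be the pointwise maximum of the functions $y_{F_x}$ with $x\in W$, or zero if $W$ is empty.

\begin{definition}
A set $W\subseteq X$ \emph{settles} $x\in X$ if every admissible $h$ with $h\le v$ on $W$ satisfies $(1-\delta)^2h(x)\le y_W(x)$.
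\end{definition}

Every set settles its own members, and a settled candidate remains settled when $W$ grows.
The next notion controls how many candidates have to be queried.

\begin{definition}
A \emph{separated system} is a finite family of pairs $(x^u,h_u)$, each consisting of a candidate and an admissible function, such that $\beta\le h_u(x^u)\le6/\beta$ and
\[
 h_{u'}(x^u)\le(1-\delta)\,h_u(x^u)\qquad\text{for all }u'\ne u .
\]
\end{definition}

In the rest of this section, the positive integer $T$ is a given upper bound on the size of all separated systems.

\begin{lemma}\label{lem:loo}
Every $W\subseteq X$ contains at most $2T$ points $x$ that are not settled by $W-x$.
\end{lemma}
\begin{proof}
First consider the points $x\in W$ with $y_{W-x}(x)\le(1-\delta)v(x)$.
The corresponding pairs $(x,y_{F_x})$ form a separated system, so there are at most $T$ of them.

Let $x\in W$ be any other point that is not settled by $W-x$.
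There is an admissible $h$ with $h\le v$ on $W-x$ and $(1-\delta)^2h(x)>y_{W-x}(x)>(1-\delta)v(x)$.
Hence $v(x)/h(x)<1-\delta$.
The admissible function $h_x\coloneqq\frac{v(x)}{h(x)}h$ equals $v$ at $x$ and is at most $(1-\delta)v$ on $W-x$.
So the pairs $(x,h_x)$ form a separated system as well.
\end{proof}

\begin{algorithm}[t]
 \KwIn{An instance of Problem~\ref{prob}, a number $0<\eps<1$, and the bound $T$.}
 \KwOut{A $(1-\eps)\beta$-approximation.}
 Compute $\J$ and $X$, and choose any strategy $F_0$\;
 $W\leftarrow\emptyset$, $U\leftarrow X$\;
 \While{$U\ne\emptyset$}{
  Draw $4T$ points from $U$ independently and uniformly\;
  Call $\oracle$ at these points and add them to $W$\;
  Remove from $U$ all points that are settled by $W$\;
 }
 \KwRet $\{F_0\}\cup\{F_x\colon x\in W\}$\;
 \caption{A sampling framework for Problem~\ref{prob}}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:framework}
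Algorithm~\ref{alg} returns a $(1-\eps)\beta$-approximation.
With probability at least $1/2$, it stops after $\Oh(L)$ rounds.
Apart from the oracle calls, a round takes expected time polynomial in $T$, $1/\eps$ and the encoding length of the instance.
\end{theorem}
\begin{proof}
For every strategy $F$, the function $\beta y_F$ is admissible and at most $v$ on $W$.
At termination, all candidates are settled, so
\begin{equation}\label{eq:cand}
 y_W\ge(1-\delta)^2\beta y\qquad\text{on }X .
\end{equation}
Let $x\ge0$.
If $y(x)=0$, then $F_0$ is optimal at $x$.
Otherwise, scale $x$ as in Lemma~\ref{lem:indices}(b).
Lemma~\ref{lem:round} then gives $y(\bar x)\ge(1-\delta)y(x)$.
There is a candidate $x'$ with $(1-\delta)\bar x\le x'\le\bar x$, and therefore
\[
 y_W(x)\ge y_W(x')\ge(1-\delta)^3\beta y(\bar x)\ge(1-\delta)^4\beta y(x)\ge(1-\eps)\beta y(x).
\]

To count the rounds, imagine that one further point is drawn from $U$.
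By Lemma~\ref{lem:loo}, at most $2T$ of the $4T+1$ draws are not settled by the other draws; a point drawn twice is always settled.
By symmetry, the further point survives the round with probability below $1/2$.
Thus each round at least halves the expected size of $U$, and Markov's inequality applies since $\log|X|=\Oh(L)$.

It remains to decide whether $W$ settles $x$.
We describe an admissible function by one coefficient vector per cell and one slope per local cell.
The linear functions of two cells $c',c''$ have to agree at the vertices of $c'\cap c''\cap[0,1]^{p+1}$.
The inequalities of Definition~\ref{def:adm}(b) have to hold at the vertices of the polytopes $\{z\in c\colon t_J\circ z\in c',\ z_i=\|z\|_\infty=1\}$, for all cells $c'$ and coordinates $i$.
Together with non-negativity, these conditions are also sufficient.
For fixed $p$, maximizing $h(x)$ subject to $h\le v$ on $W$ is therefore a linear program of polynomial size.
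\end{proof}

\section{The size of a separated system}\label{sec:separated}

In this section, we show that one can take $T=\Ot(\Gamma_p(m,\eps))$.
We fix a separated system and refer to its pairs as \emph{members} $u$.
If $x^u$ is represented by $(J,z)$, we call $J$ the index of $u$ and put $z^u\coloneqq z/h_u(x^u)$.
Then $z^u$ lies in the cube $Q\coloneqq[\beta/6,2/\beta]^{p+1}$, and
\begin{equation}\label{eq:sep}
 h^J_u(z^u)=1,\qquad h^J_{u'}(z^u)\le1-\delta\quad\text{for all }u'\ne u .
\end{equation}
On $Q$, the error in Definition~\ref{def:adm}(b) is at most $\delta/16$.
Whenever $u$ is assigned to a local cell of its index that contains $z^u$, we let $s^u$ be a slope of $h_u$ on that local cell.
From $(s^u)^\top z^u\le1$, we get $\|s^u\|_1\le6/\beta$.

Our first lemma attaches a convex body to each member.
Monotonicity makes these bodies disjoint along a line of indices.
Convexity makes scaled copies of their polars disjoint within a local cell.

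\begin{lemma}\label{lem:proj}
Consider a set of members whose indices lie on $N_1$ lines in one direction $i$.
Its size is $\Oh(N_1\delta^{-p})$.
If its members can be assigned to $N_2$ local cells, then its size is also $\Oh(\sqrt{LN_1N_2}\,\delta^{-p/2})$.
\end{lemma}
\begin{proof}
Assign the members to local cells.
For a member $u$ with index $J$, let $P_u$ be the set of the other members assigned to the same local cell.
For $u'\in P_u$, put $d_{uu'}\coloneqq1-h_u^J(z^{u'})\ge\delta$.
Let $V_u\subseteq Q$ be the convex hull of $z^u$ and the points
\[
 z^u+\frac{\delta}{4d_{uu'}}\,(z^{u'}-z^u),\qquad u'\in P_u .
\]
At $z^u$ and at each of these points, $(s^u)^\top z\ge1-\delta/4-\delta/16$.
Let $s$ be a slope, on the same local cell, of the function of any member other than $u$.
By \eqref{eq:sep}, $s^\top z\le\frac34(1-\delta)+\frac14$ at the same points.
Consequently,
\[
 h_u^J\ge1-\tfrac{5}{16}\delta\quad\text{and}\quad h^J_{u'}\le1-\tfrac{11}{16}\delta\qquad\text{on }V_u,\text{ for every }u'\ne u .
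\]
Now let $u\ne u'$ have indices $J,J'$, and let $z\in V_u$ and $z'\in V_{u'}$.
Then
\begin{equation}\label{eq:nodom}
 t_{J'}\circ z'\not\ge(1-\delta/4)\,t_J\circ z,
\end{equation}
since otherwise $h_u^{J'}(z')\ge(1-\frac14\delta)(1-\frac5{16}\delta)>1-\frac{11}{16}\delta$.

Let $\pi$ delete coordinate $i$, and define
\[
 K_u\coloneqq\pi(V_u-z^u)+[-\beta\delta/48,\beta\delta/48]^p .
\]
We claim that the sets $\pi(z^u)+K_u$ of the members on one line are disjoint.
Otherwise, there are $z\in V_u$ and $z'\in V_{u'}$ with $\|\pi(z-z')\|_\infty\le\frac\delta4\cdot\frac\beta6$.
Outside coordinate $i$, each of the points $t_J\circ z$ and $t_{J'}\circ z'$ is then at least $1-\delta/4$ times the other.
The one with the larger $i$-th coordinate violates \eqref{eq:nodom}.
As all these sets lie in a cube of constant size,
\begin{equation}\label{eq:primal}
 \sum\nolimits_u\vol(K_u)=\Oh(N_1).
\end{equation}
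Since $\vol(K_u)=\Omega(\delta^p)$, the first bound follows.

For $u'\in P_u$, we have $(s^u)^\top(z^u-z^{u'})\ge d_{uu'}-\delta/16$.
Add $\beta\delta/8$ to the $i$-th entry of $s^u$, which changes the left-hand side by at most $\delta/4$.
Then multiply the vector by a number in $[1,2)$ so that this entry becomes a power of two.
The resulting vector $\tilde s^u$ has bounded norm, its $i$-th entry takes one of $\Oh(L)$ values, and
\[
 (\tilde s^u)^\top(z^u-z^{u'})>d_{uu'}/2 .
\]
Regard $\sigma\in\frac\delta8K_u^\circ$ as a vector in $\R^{p+1}$ with $\sigma_i=0$.
By the definition of $K_u$, its norm is bounded and $\sigma^\top(z^{u'}-z^u)\le d_{uu'}/2$.
Hence, among the points assigned to its local cell, $z^u$ is the unique maximizer of each linear form in $\tilde s^u+\frac\delta8K_u^\circ$.
For one local cell, these sets are thus disjoint, and they lie in bounded parts of $\Oh(L)$ hyperplanes.
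It follows that
\begin{equation}\label{eq:dual}
 \sum\nolimits_u\vol(K_u^\circ)=\Oh(LN_2\delta^{-p}).
\end{equation}
By Mahler's inequality, the number of members is $\Oh\bigl(\sum_u\sqrt{\vol(K_u)\vol(K_u^\circ)}\bigr)$.
The second bound now follows from \eqref{eq:primal}, \eqref{eq:dual} and the Cauchy--Schwarz inequality.
\end{proof}

\textbf{Classes.}
When the index $J$ is clear, we write $n_i$ for $n_{i,j_i}$.
We divide the members into $\Oh(L^2)$ classes.
Within a class, the following data agree: the parities of $j_0,\dots,j_p$, a permutation that sorts $n_0,\dots,n_p$, and the two largest of these numbers after rounding up to powers of two.
The arguments below treat all coordinates alike.
We may therefore consider a class with
\[
 n_0\ge n_1\ge\dots\ge n_p,\qquad g/2<n_0\le g,\qquad g'/2<n_1\le g',
\]
where $g'\le g\le2(m+1)$ are powers of two.
Let $A_i$ be the set of entries $j_i$ that occur in the class.
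By \eqref{eq:sum} and Lemma~\ref{lem:indices}(c),
\begin{equation}\label{eq:class}
 \begin{gathered}
 |A_0|=\Oh(\mm/g),\qquad|A_1|=\Oh(\mm/g'),\qquad|A_i|=\Oh(\mm),\\
 \sum\nolimits_Jn_1\cdots n_p=\Oh(\mm^p),
 \end{gathered}
\end{equation}
where the sum runs over the distinct indices of the class.
At such an index, there are $\Oh(g)$ different truncated weights, and fewer than $n_i$ of them involve $z_i$.
So $\Oh(gn_i)$ local hyperplanes involve $z_i$.

\textbf{Pieces.}
We now work in the slice $Z\coloneqq\{1\}\times[1/2,2]^p$, which contains the points $\zeta^u\coloneqq z^u/z^u_0$.
A local hyperplane is \emph{skew} if it involves at least two of the variables $z_1,\dots,z_p$.

For $i\ge1$, keep only the terms in $z_0$ and $z_i$ of each truncated weight, and set $z_0=1$.
This gives $\Oh(g)$ different affine functions of $z_i$, fewer than $n_i$ of which are non-constant.
Subdivide $[1/2,2]$ at their crossing points and at the multiples of $1/(2g)$.
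The resulting $\Oh(gn_i)$ intervals depend only on $j_0$ and $j_i$.
Together, the $p$ subdivisions define a grid on $Z$.
Its hyperplanes include all non-skew local hyperplanes that meet $Z$.

The grid hyperplanes and the skew hyperplanes cut $Z$ into closed \emph{pieces}, each contained in a local cell.
A piece is \emph{skew} if it has a facet on a skew hyperplane.
Every other piece is a box of the grid.
We assign each member $u$ of the class to a piece of its index that contains $\zeta^u$, and each piece to a local cell that contains it.

\begin{lemma}\label{lem:skew}
If $p\ge2$, then $\Ot(m^pg^{p/2-1}\delta^{-p/2})$ members of the class are assigned to skew pieces.
\end{lemma}
\begin{proof}
Call a set of hyperplanes in $\R^p$ \emph{independent} if their normals are linearly independent.
An arrangement has at most as many regions as it has independent subsets, the empty set included.
This follows by induction: a new hyperplane $H$ adds one region for each region induced on $H$, and the independent subsets of the induced arrangement lift injectively to independent subsets containing $H$.
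In particular, the number of regions with a facet on $H$ is at most twice the number of independent subsets containing $H$.

By expanding a non-zero minor, the hyperplanes of an independent set can be matched to distinct variables that they involve.
For a fixed index, let $\kappa_i$ be the number of skew hyperplanes involving $z_i$.
The number of skew pieces is then
\[
 \Oh\Bigl(\sum_{i}\kappa_i\prod_{i''\ne i}gn_{i''}\Bigr).
\]
Here and below, $i,i',i''$ range over $1,\dots,p$.

A skew hyperplane involving $z_i$ compares a truncated weight that involves $z_i$ with a second one, and one of the two involves some $z_{i'}$ with $i'\ne i$.
Let $m_{ii'}$ be the number of elements that are active in both coordinates $i$ and $i'$.
Then $\kappa_i=\Oh(n_ig'+g\sum_{i'\ne i}m_{ii'})$.
Using $n_{i'}\le g'$, we bound the number of skew pieces of the index by
\[
 \Oh\Bigl(g^{p-1}g'\Bigl(n_1\cdots n_p+g\sum_{i\ne i'}m_{ii'}\prod_{i''\ne i,i'}n_{i''}\Bigr)\Bigr).
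\]
The number $m_{ii'}$ depends only on $(j_i,j_{i'})$, and its sum over all such pairs is $\Oh(mL^2)$.
Summed over all of $A_0\times\dots\times A_p$, the second term in the inner bracket thus gives $\Oh(g\cdot(\mm/g)\cdot mL^2\cdot\mm^{p-2})=\Ot(m^p)$.
The first term is covered by \eqref{eq:class}.
So the class has $N_2=\Ot(g^{p-1}g'm^p)$ skew pieces.

By \eqref{eq:class}, its indices lie on $N_1=\Ot(m^p/(gg'))$ lines in direction $2$.
Lemma~\ref{lem:proj} completes the proof.
\end{proof}

\begin{lemma}\label{lem:box}
If $p\ge2$ and $g\le1/\delta$, then $\Ot(m^pg^{p/2-1}\delta^{-p/2})$ members of the class are assigned to boxes.
\end{lemma}
\begin{proof}
For a member $u$ with index $J$, put $\mu_u\coloneqq h_u^J(\zeta^u)=1/z_0^u\in[\beta/2,6/\beta]$.
By \eqref{eq:sep} and homogeneity,
\begin{equation}\label{eq:slice}
 (s^u)^\top\zeta^u\ge(1-\delta/16)\mu_u,\qquad h^J_{u'}(\zeta^u)\le(1-\delta)\mu_u\quad\text{for }u'\ne u .
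\end{equation}
Let $R$ be a box of $J$ to which at least one member is assigned, and let $\tau$ be its upper corner.
With $u$ ranging over the members in $R$, define
\[
 \omega_R\coloneqq\delta+\max_uh_u^J(\tau)-\min_u\mu_u\ \ge\delta .
\]
For all $u,u'$ in $R$, we have $\tau\le(1+1/g)\zeta^{u'}$ and hence $h^J_u(\tau)\le(1+1/g)\mu_{u'}$.
Therefore $\omega_R=\Oh(1/g)$.

We first count the members in $R$.
For $i\ge1$, round $\delta+\tau_i-\zeta_i^u$ up to a power of two $r_i$.
This splits the members into $\Oh(L^p)$ groups with common $r_1,\dots,r_p$.
By \eqref{eq:slice}, we have $(s^u)^\top(\tau-\zeta^u)=\Oh(\omega_R)$.
All summands of this product are non-negative and $s^u$ is bounded, so $s_i^ur_i=\Oh(\omega_R)$.
The points $\xi^u\in\R^p$ with
\[
 \xi^u_i\coloneqq\frac{\zeta^u_i-\tau_i}{r_i}+\frac{s^u_ir_i}{\omega_R}
\]
thus lie in a cube of constant size.
For two members of one group, the inequality $(a+b)^2\ge4ab$ and \eqref{eq:slice} give
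\[
 \|\xi^u-\xi^{u'}\|_2^2\ge\frac4{\omega_R}(s^u-s^{u'})^\top(\zeta^u-\zeta^{u'})\ge\frac{15\delta}{4\omega_R}(\mu_u+\mu_{u'}).
\]
By comparing volumes, a group has $\Oh((\omega_R/\delta)^{p/2})$ members.
As $p\ge2$ and $\omega_R=\Oh(1/g)$, the number of members in $R$ is
\begin{equation}\label{eq:perbox}
 \Ot\bigl(\delta^{-p/2}g^{1-p/2}\,\omega_R\bigr).
\end{equation}

Next, we sum $\omega_R$.
Fix $j_0\in A_0$.
For $i\ge1$, list the intervals of all $j_i\in A_i$, first by $j_i$ and then from left to right.
By \eqref{eq:sum}, the list has length $\Oh(g\mm)$.
Multiply each interval by its scale $t_{i,j_i}$.
The entries of $A_i$ have equal parity and $2t_{i,j}\le t_{i,j+2}/2$, so each scaled interval ends no later than the next one begins.
The boxes with entry $j_0$ are positions in the product of the $p$ lists.
This product is covered by $\Oh((g\mm)^{p-1})$ diagonals in direction $(1,\dots,1)$.

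Suppose that $R$ precedes a box $R'$ of index $J'$ on a diagonal.
For $u$ in $R$ and $u'$ in $R'$, we have $t_J\circ\tau\le t_{J'}\circ\zeta^{u'}$, and so
\[
 h_u^J(\tau)\le h_u^{J'}(\zeta^{u'})\le\mu_{u'}-\beta\delta/2 .
\]
Along a diagonal, the intervals $[\min_u\mu_u,\max_uh^J_u(\tau)]$ of the occupied boxes are therefore separated by gaps of length at least $\beta\delta/2$.
They lie in $[0,12/\beta]$, so the numbers $\omega_R$ on a diagonal sum to $\Oh(1)$.
Altogether, $\sum_R\omega_R=\Oh(|A_0|(g\mm)^{p-1})=\Ot(m^pg^{p-2})$, and \eqref{eq:perbox} gives the claim.
\end{proof}

\begin{theorem}\label{thm:sep}
Every separated system has $\Ot(\Gamma_p(m,\eps))$ members.
\end{theorem}
\begin{proof}
It suffices to bound one class.
By \eqref{eq:class}, its indices lie on $N_1=\Ot(m^p/g)$ lines in direction $1$.

If $p=1$, the indices have $N_2=\Oh(\sum_Jgn_1)=\Ot(gm)$ local cells in total.
Lemma~\ref{lem:proj} gives $\Ot(m/\sqrt\delta)$ members.

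If $p\ge2$ and $g\le1/\delta$, we apply Lemmas~\ref{lem:skew} and~\ref{lem:box} with $g=\Oh(\min\{m,1/\eps\})$.

If $p\ge2$ and $g>1/\delta$, the first bound of Lemma~\ref{lem:proj} gives $\Ot(m^p\delta^{-(p-1)})$ members.
In this case $1/\eps=\Oh(m)$, so this is again $\Ot(\Gamma_p(m,\eps))$.
\end{proof}

Combining the two sections yields our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\eps<1$.
A $(1-\eps)\beta$-approximation of cardinality $\Ot(\Gamma_p(m,\eps))$ can be computed
\begin{enumerate}
 \item by a Las Vegas algorithm with $\Ot(\Gamma_p(m,\eps))$ oracle calls in expectation, and
 \item by a deterministic algorithm with $\Ot(m^p\eps^{-p-1})$ oracle calls.
\end{enumerate}
The remaining running time, in expectation for (a), and the encoding length of each query are polynomial in $1/\eps$ and the encoding length of the instance.
\end{theorem}
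\begin{proof}
For (a), run Algorithm~\ref{alg} with the bound $T$ of Theorem~\ref{thm:sep}.
Restart it whenever it exceeds the number of rounds in Theorem~\ref{thm:framework}.
The expected number of runs is at most two.

For (b), call the oracle at all candidates.
Say that $W$ \emph{covers} $x$ if $y_W(x)>(1-\delta)v(x)$.
By the first part of the proof of Lemma~\ref{lem:loo}, every $W$ contains at most $T$ points $x$ not covered by $W-x$.
The sampling argument of Theorem~\ref{thm:framework}, with covering in place of settling, shows that some set of $\Oh(TL)$ candidates covers $X$.
The greedy set cover algorithm loses a factor of at most $1+\ln|X|$, cf.\ \citet{Chv79}, and so finds a cover $W$ of size $\Oh(TL^2)$.
This set satisfies \eqref{eq:cand}, which is all that the proof of correctness uses.
\end{proof}

\begin{remark}\label{rem:polytope}
Suppose only that $w(e,\lambda)\ge0$ on a full-dimensional polytope $\Lambda$, with no restriction on the signs of the coefficients or parameters, and that the oracle accepts only points of $\Lambda$.
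Triangulate $\Lambda$ into $\Oh(q^{\lfloor p/2\rfloor})$ simplices, cf.\ \citet{Cla88}.
For a simplex with vertices $\lambda^0,\dots,\lambda^p$, use the coefficients $b_{i,e}\coloneqq w(e,\lambda^i)\ge0$.
The weights at any $x\ne0$ are then a positive multiple of the weights at a point of the simplex, and no call is needed at $x=0$.
Hence Theorem~\ref{thm:main} remains valid with an additional factor $\Oh(q^{\lfloor p/2\rfloor})$.
Moreover, the proofs never use that $|F|=\ell$.
They apply to any family of strategies that preserve the rank, and in particular to arbitrary interdiction costs.
\end{remark}

\section{A matching lower bound}\label{sec:lower}

In this section, we show that $\Gamma_p(m,\eps)$ cannot be improved by more than polylogarithmic factors.
We first construct a matroid in which the interdictor, in effect, selects one matroid from a prescribed family.
We use the existence of binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time, see \citet{SS96}.

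\begin{lemma}\label{lem:select}
Let $(\mathcal N_\theta)_{\theta\in\Theta}$ be a finite family of matroids of rank $r\ge1$ on a set $E_1$ of $m_1$ elements.
Let $\Phi_\theta$ denote the minimum weight of a basis of $\mathcal N_\theta$.
There are a number $\ell=\Oh(m_1+\log|\Theta|)$, a set $E_0$ of $2\ell$ new elements, a matroid $\M$ on $E_0\cup E_1$, and a map $F\mapsto\theta(F)$ on the strategies such that, for all non-negative weights vanishing on $E_0$,
\begin{enumerate}
 \item every strategy $F$ preserves the rank and satisfies $y_F\le\Phi_{\theta(F)}$, and
 \item for every $\theta$, some strategy $F$ satisfies $y_F\ge\Phi_\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Encode the labels $\theta$ by a code of length $\ell=\Oh(m_1+\log|\Theta|)$ that corrects $2m_1$ errors.
Let $E_0\coloneqq\{1,\dots,\ell\}\times\{0,1\}$, and let $C_\theta\subseteq E_0$ be the graph of the codeword of $\theta$.
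Then $|C_\theta|=\ell$, and $|C_\theta\triangle C_{\theta'}|>4m_1$ for $\theta\ne\theta'$.
With $k\coloneqq\ell+r$, define
\[
 f_\theta(Y)\coloneqq\min\bigl\{|Y|,\ k,\ \ell+\rk_{\mathcal N_\theta}(Y\cap E_1)+|(Y\cap E_0)\setminus C_\theta|\bigr\}
\]
and $f\coloneqq\min_\theta f_\theta$.
Each $f_\theta$ is a matroid rank function.
It arises from $\mathcal N_\theta$ by adding $C_\theta$ as loops and $E_0\setminus C_\theta$ as coloops, elongating by $\ell$, and truncating to rank $k$.

Suppose that $f_\theta(Y)<\min\{|Y|,k\}$.
The comparison with $k$ gives $|(Y\cap E_0)\setminus C_\theta|<r\le m_1$.
The comparison with $|Y|\le m_1+|Y\cap E_0|$ gives $|C_\theta\setminus Y|<m_1$.
Thus
\begin{equation}\label{eq:close}
 |(Y\cap E_0)\triangle C_\theta|\le2m_1-2 .
\end{equation}
Given $Y$ and elements $e,e'$, at most one label therefore satisfies \eqref{eq:close} for any of the sets $Y$, $Y+e$, $Y+e'$, $Y+e+e'$.
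On these four sets, $f$ agrees with a single $f_\theta$.
So $f$ inherits the rank axioms of \citet{Whi35}: $f(\emptyset)=0$, adding an element raises $f$ by zero or one, and $f(Y+e)=f(Y+e')=f(Y)$ implies $f(Y+e+e')=f(Y)$.
Let $\M$ be the matroid with rank function $f$.

For (a), put $\alpha\coloneqq|F\cap E_1|$ and $Y_0\coloneqq E_0\setminus F$, so that $|Y_0|=\ell+\alpha$.
If $|Y_0\setminus C_\theta|<r$, then $|Y_0\triangle C_\theta|<2m_1$.
This holds for at most one label.
Let $\theta(F)$ be this label, or any label if there is none.
For a basis $B$ of $\mathcal N_{\theta(F)}$, consider $Y\coloneqq Y_0\cup(B\setminus F)$.
We have $|Y|\ge k$.
The third term of $f_{\theta(F)}(Y)$ is at least $\ell+(r-\alpha)+\alpha=k$, and for all other labels it is at least $\ell+r=k$.
So $Y$ has rank $k$, avoids $F$, and weighs at most as much as $B$.

For (b), take $F\coloneqq E_0\setminus C_\theta$.
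A basis $Y$ avoiding $F$ has $f_\theta(Y)=k$, so $Y\cap E_1$ spans $\mathcal N_\theta$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $p\ge1$, there is a constant $c>0$ with the following property.
Whenever $2^{-cm}\le\eps\le c$, there is an instance with $p$ parameters and at most $m$ elements that satisfies Assumption~\ref{ass}(a) and (b), and for which every $(1-\eps)$-approximation has cardinality
\[
 \Omega\bigl(\Gamma_p(m,\eps)/\log^p(1/\eps)\bigr).
\]
The encoding length of the instance is polynomial in $m$.
\end{theorem}
\begin{proof}
Let $G,D\ge1$ be powers of two and let $1\le n'\le n$ be integers, all to be chosen later.
Put $\nu\coloneqq1/(16GD^2)$.

\emph{Functions of one variable.}
For $a\in\{1,1+\frac1G,\dots,2-\frac1G\}$ and $\sigma\in\{0,\frac1{2D},\dots,\frac{D-1}{2D}\}$, let $\gamma_{a,\sigma}\coloneqq4-a-\sigma a-\sigma^2/(4G)$.
This is a multiple of $\nu$ in $(0,3]$.
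Define
\begin{align*}
 \varphi_{a,\sigma}(z)&\coloneqq2\min\{z,a\}+\sigma z+\gamma_{a,\sigma}\\
 &=4+z-|z-a|+\sigma(z-a)-\sigma^2/(4G),
\end{align*}
and $z_{a,\sigma}\coloneqq a+\sigma/(2G)\in[1,2]$.
At $z=z_{a,\sigma}$, we claim that
\begin{equation}\label{eq:gap}
 5\le\varphi_{a,\sigma}(z)\le6,\qquad
 \varphi_{a',\sigma'}(z)\le\varphi_{a,\sigma}(z)-\nu\quad\text{for }(a',\sigma')\ne(a,\sigma).
\end{equation}
Indeed, $\varphi_{a,\sigma}(z)=4+a+\sigma^2/(4G)$.
If $a'=a$, the difference of the two values is $(\sigma-\sigma')^2/(4G)\ge\nu$.
If $a'\ne a$, then $|z-a'|\ge3/(4G)$.
Hence $\varphi_{a',\sigma'}(z)\le4+z-3/(8G)$, whereas $\varphi_{a,\sigma}(z)\ge4+z-1/(4G)$.

\emph{The elements.}
Let $r_0$ be the number of powers of two in $[\nu,2]$, and put $r\coloneqq p(2r_0+1)$.
A label $\theta$ consists of pairs $(a_1,\sigma_1),\dots,(a_p,\sigma_p)$ as above and of integers $j_0,\dots,j_p$ with
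\[
 1\le j_0\le n',\qquad1\le j_1,\dots,j_{p-1}\le n,\qquad j_0+\dots+j_p=0 .
\]
For each coordinate $i$ and each possible value $j$ of $j_i$, write $x_{i,j}\coloneqq(8r)^{-j}x_i$, and include in $E_1$
\begin{enumerate}
 \item $r$ \emph{guards} of weight $4x_{i,j}$,
 \item $p$ elements of weight $t\,x_{i,j}$ for each power of two $t\in[\nu,2]$, and
 \item if $i=0$, also $p$ elements of weight $2a\,x_{0,j}$ for each value of $a$.
\end{enumerate}
Finally, add $r$ elements of weight zero.
Then $m_1=\Oh(nr+n'G)$.

\emph{The matroids.}
For a label $\theta$, form pairwise disjoint blocks as follows.
For each $i\ge1$, take one block with two elements of weights $2x_{i,j_i}$ and $2a_ix_{0,j_0}$.
Take one block with an element of weight $t\,x_{i,j_i}$ for each power $t$ in the binary expansion of $\sigma_i$.
Likewise, take one block with an element of weight $t\,x_{0,j_0}$ for each power $t$ in the binary expansion of $\gamma_{a_i,\sigma_i}$.
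To each of these at most $r$ blocks, add one guard of each of the weights $4x_{0,j_0},\dots,4x_{p,j_p}$.
Fill up to exactly $r$ blocks with singletons of weight zero.
The bases of $\mathcal N_\theta$ consist of one element from each block.

The \emph{witness} of $\theta$ is the point $x^\theta$ with $x_{0,j_0}=1$ and $x_{i,j_i}=z_{a_i,\sigma_i}$ for $i\ge1$.
Suppose that a label $\theta'$ has the same integers as $\theta$.
Then its guards weigh at least $4$ at $x^\theta$ and do not affect the minimum of any block, so
\[
 \Phi_{\theta'}(x^\theta)=\sum_{i=1}^p\varphi_{a'_i,\sigma'_i}(z_{a_i,\sigma_i}).
\]
Otherwise, $j'_i>j_i$ for some $i$, because both tuples sum to zero.
Every block of $\theta'$ then contains an element of weight at most $1/r$, so $\Phi_{\theta'}(x^\theta)\le1$.
By \eqref{eq:gap}, in both cases
\[
 \Phi_{\theta'}(x^\theta)\le\bigl(1-\nu/(6p)\bigr)\Phi_\theta(x^\theta)\qquad\text{for }\theta'\ne\theta .
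\]
Apply Lemma~\ref{lem:select}, and let $\Lambda\subseteq\R^p_\ge$ be a box that contains all points $(x^\theta_1,\dots,x^\theta_p)/x^\theta_0$.
If $\eps<\nu/(6p)$, a strategy $F$ can be $(1-\eps)$-approximate at $x^\theta$ only if $\theta(F)=\theta$.
So every $(1-\eps)$-approximation has at least $|\Theta|=n'n^{p-1}(GD)^p$ strategies.

\emph{Choice of the numbers.}
Let $c'>0$ be small in terms of $p$, and let $c$ be small in terms of $c'$.
The assumption on $\eps$ then forces $m$ to be large.
Take $G=1$ if $p=1$.
Otherwise, let $G$ be the largest power of two not exceeding $c'\min\{m,1/\eps\}$.
Let $D$ be the largest power of two with $96pGD^2\eps<1$.
Then $GD^2=\Omega(1/\eps)$ and $r=\Oh(\log(1/\eps))$, so $r\le c'm$.
Put $n\coloneqq\lfloor c'm/r\rfloor$ and $n'\coloneqq\min\{n,\lfloor c'm/G\rfloor\}$, so that $n'\ge n/(2G)$.
The matroid has $\Oh(c'm+\log(m/\eps))$ elements, which is at most $m$.
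Moreover,
\[
 |\Theta|=\Omega\bigl(n^pG^{p/2-1}\eps^{-p/2}\bigr)=\Omega\bigl(\Gamma_p(m,\eps)/\log^p(1/\eps)\bigr).
\]

All numbers in the instance have polynomial encoding length.
To evaluate $f(Y)$, decode the word that has a one in position $i$ exactly if $(i,1)\in Y$.
By \eqref{eq:close}, only the resulting label, if there is one, can make $f(Y)$ smaller than $\min\{|Y|,k\}$.
So independence can be tested in polynomial time.
\end{proof}

An algorithm that obtains its strategies from the oracle needs one call per strategy.
For $\beta=1$ and in the stated range of $\eps$, both bounds of Theorem~\ref{thm:main}(a) are thus optimal up to polylogarithmic factors.
The proof rests on finitely many strict inequalities.
It therefore survives a small perturbation that makes all coefficients positive and generic, so that the assumptions of \citet{HNR25} hold as well.

\begin{corollary}
The multi-parametric matroid $\ell$-interdiction problem is intractable.
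Already for $p=1$, there are instances on which $2^{\Omega(m)}$ strategies are needed to provide an optimal one for every $\lambda\in\Lambda$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\eps=2^{-\lfloor cm\rfloor}$.
\end{proof}

\section{Applications}\label{sec:appl}

We now insert known algorithms for fixed weights into Theorem~\ref{thm:main}.
Assumption~\ref{ass}(a) and (b) remain in force.

\textbf{Partition matroids.}
Here, the dynamic program of \citet{WF24} is an exact polynomial time oracle.

\begin{corollary}
The multi-parametric partition matroid $\ell$-interdiction problem admits an FPTAS that returns $\Ot(\Gamma_p(m,\eps))$ strategies.
Its Las Vegas version runs the dynamic program $\Ot(\Gamma_p(m,\eps))$ times in expectation.
\end{corollary}

\textbf{Graphic matroids.}
For every fixed $\beta<1/2$, \citet[Theorem~1.1]{LWWY26} give a deterministic polynomial time $\beta$-approximation for minimum spanning tree interdiction with non-negative weights and interdiction costs.

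\begin{corollary}
For every fixed $\beta<1/2$, a $(1-\eps)\beta$-approximation with $\Ot(\Gamma_p(m,\eps))$ strategies for the multi-parametric minimum spanning tree interdiction problem can be computed in time polynomial in $1/\eps$ and the encoding length of the instance.
\end{corollary}

The improvement of the ratio over $1/4$ is due entirely to this oracle.
Our contribution is the bound on the number of strategies and calls.

\section{Conclusion}

We studied how many interdiction strategies are needed to approximate the multi-parametric matroid $\ell$-interdiction problem.
For every fixed number of parameters, the answer is $\Gamma_p(m,\eps)$ up to polylogarithmic factors, and a sampling algorithm needs no more oracle calls than that in expectation.
Exact solutions, in contrast, can be exponentially large for a single parameter.

Our lower bound uses matroids that were constructed for this purpose, and smaller bounds may hold for graphic or partition matroids.
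We also did not optimize the polynomial time spent outside the oracle.
It remains open whether a deterministic polynomial time algorithm can attain the optimal number of calls.

\end{document}
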